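# Minimax Estimation of Nonparametric Regression with Validation Data When the Measurement Error Is Restricted in Size but Not in Form

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a regression function can be estimated from $N$ surrogate observations and $n$ validation observations when the form of the measurement error is arbitrary, so that the function need not be identified. We assume that the function lies in a known Hölder ball of order $s>1$, that the covariate has a density bounded above and below on $[0,1]^d$, and that the regression noise has bounded variance and mean zero given the surrogate. If the error has $L_{2s}$ norm at most $\tau\le 1$, the minimax squared $L_2$ risk is of order

$$N^{-2s/(2s+d)}+\tau^{2s}+\min\{\tau^2,(\tau^2/n)^{2s/(2s+d)}\}.$$

Validation data therefore reduce the worst-case effect of the error from $\tau$ to $\tau^s$, with no completeness or source condition. We obtain the rate under every moment bound of order $p\ge2$, and the worst-case diameter of the identified set, up to constants, for every distribution of the error size. One estimator, which is given no information about the error, attains these rates.

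**Keywords:** Measurement Errors, Minimax Rates, Nonparametric Regression, Partial Identification, Validation Data

## 1. Introduction

Consider a real response $Y$ and a covariate $X\in[0,1]^d$ related by

$$Y=g(X)+\varepsilon. \tag{1}$$

The primary study records a surrogate $W$ in place of $X$, and

$$E[\varepsilon\mid W]=0. \tag{2}$$

A separate validation study records $(X,W)$ but not $Y$. With $(Tg)(w)=E[g(X)\mid W=w]$ and $m(w)=E[Y\mid W=w]$, the two studies determine both sides of

$$Tg=m. \tag{3}$$

Du, Zou and Wang [1] and Yin [2] estimate $g$ from such data without postulating a classical or Berkson error equation. The rate in [2], for a Tikhonov regularized series estimator, rests instead on a source condition relating $g$ to the singular system of $T$. The related theory of instrumental regression likewise uses source or link conditions, usually with completeness, that is, injectivity of $T$ [3]–[5]. Completeness cannot in general be tested [6]. When it fails, Tikhonov estimators converge to a projection of $g$ [7].

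This failure occurs in the simulations of [2]. There $X=W+\delta$, where $\delta$ is independent of $W$ with density proportional to $(1-u^2)^k$ on $[-1,1]$. The characteristic function of $\delta$ has infinitely many real zeros $\lambda$, and each function $\cos(\lambda x)$ lies in the null space of $T$. Yet the reported estimates are good, and they improve as the error variance falls. This suggests a question: *what do validation data guarantee if we know only how large the error is?* Unlike completeness, the size of the error can be estimated from the validation sample.

We answer this question for Hölder functions of known order $s>1$, when $X$ has a density bounded above and below. Let $D=|X-W|$, and let $r$ be the smallest $y\geq 0$ with $P(D>y)\le y^d$. Our results are as follows.

1. Equation (3) determines $g$ up to a squared $L_2$ error of order $E(D\wedge r)^{2s}$. For every distribution of $D$, some mechanism with stochastically no larger errors attains this order.
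2. Under a bound $ED^p\le\tau^p$ with $p\ge2$, we find the minimax rate jointly in $(N,n,\tau)$, with no logarithmic gap. It changes form at $p=2s$.
3. When $p\geq 2s$, errors as large as the optimal bandwidth $N^{-1/(2s+d)}$ do not affect the rate, provided that $n\gtrsim\tau^2N$.

Small-error approximations go back at least to Carroll and Stefanski [8] and Chesher [9]. The closest nonparametric result that we know is due to Evdokimov and Zeleneev [10]. They use an instrument rather than validation data, and reduce the bias to $O(\tau^3)$ or $O(\tau^4)$ under smoothness conditions on the error density and a rank condition. We obtain any order $s$, with matching lower bounds, and the error may be biased, discrete or discontinuous in $X$. Freyberger [11] studies the diameter of the identified set in instrumental regression through a test, rather than through the error size.

Two ideas are borrowed. First, bounds on smooth functions in terms of their scattered zeros are known as sampling inequalities [12]. Krieg and Sonnleitner [13] used locally adapted cubes to show that the $L_2$ error of recovery from exact function values is governed by the $L_{2s}$ norm of the distance to the sampling set. Our Proposition 3.1 is an analogue for averages against arbitrary, possibly nonlocal, weights. Second, we use the validation sample only to estimate a correction, as in the difference estimator of survey sampling and in prediction-powered inference [14].

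Section 2 describes the estimator and Section 3 states the results. Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Model and Estimation

### 2.1. Model

We observe $N\ge1$ independent copies of $(Y,W)$ and, independently, $n\ge0$ independent copies of $(X,W)$. The pair $(X,W)$ has the same law in both studies and takes values in $\mathcal X\times\mathcal X$, where $\mathcal X=[0,1]^d$. We write $|\cdot|$ for the maximum norm on $\mathbb R^d$ and $\|\cdot\|$ for the norm of $L_2(\mathcal X,dx)$.

Fix $s>1$ and $L>0$, and put $\ell=\lceil s\rceil-1$. The Hölder ball $\mathcal G(s,L)$ consists of the functions whose partial derivatives of orders $0,\dots,\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $L$. We abbreviate $\mathcal G=\mathcal G(s,L)$.

For a probability law $\nu$ on $[0,1]$, put $S(y)=\nu((y,1])$ and

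$$\sigma^2=\int y^2\,d\nu,\qquad r=\inf\{y\ge0:S(y)\le y^d\},\qquad \rho^2=\int(y\wedge r)^{2s}\,d\nu. \tag{4}$$

By right continuity $S(r)\le r^d$, while $S(y)>y^d$ for $0\le y<r$. All three quantities in (4) are monotone in $S$. Unless stated otherwise, $\nu$ is the law of $D=|X-W|$. For $d=1$, $r$ is then the Ky Fan distance between $X$ and $W$. Finally, let

$$\Psi_n(\sigma)=\min\{\sigma^2,(\sigma^2/n)^{2s/(2s+d)}\},\qquad \Psi_0(\sigma)=\sigma^2.$$

### 2.2. Multiscale Estimation

We rewrite (3) as

$$E[Y-g(W)\mid W]=E[g(X)-g(W)\mid W]. \tag{5}$$

The left side is estimated from the primary sample and the right side from the validation sample. Since $|g(X)-g(W)|\le dLD$, the validation noise shrinks with the error. In the moments used in [2], it persists even when $W=X$.

Let $\mathcal H=\{2^{-j}:j\ge0,\ 2^{jd}\le N\}$. For dyadic $h$, let $\mathcal Q_h$ be the partition of $\mathcal X$ into dyadic cubes of side $h$. For $Q\in\mathcal Q_h$, let $N_Q$ and $n_Q$ count the primary and validation observations with $W\in Q$. Let $\mathbb P_Q$ and $\mathbb V_Q$ denote averages over these two sets of observations. An empty average is zero. We also set $\mathbb V_Q=0$ whenever $nh^d<1$.

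For a candidate $\varphi\in\mathcal G$, define the residuals

$$R_Q(\varphi)=\mathbb P_Q[Y-\varphi(W)]-\mathbb V_Q[\varphi(X)-\varphi(W)].$$

With $\hat p_Q=N_Q/N$, define weights and a seminorm by

$$\omega_Q=\min\{\hat p_Q,\ \hat p_Q^2h^{-d}\},\qquad \|a\|_h^2=\sum_{Q\in\mathcal Q_h}\omega_Qa_Q^2 .$$

These weights discount cubes that the surrogate rarely visits. The estimator is given by

$$(\hat g,\hat h)\in\arg\min_{\varphi\in\mathcal G,\ h\in\mathcal H}\Big\{h^{2s}+\max_{h'\in\mathcal H,\ h'\ge h}\|R(\varphi)\|_{h'}^2\Big\}. \tag{6}$$

For each $h$, the criterion is convex and continuous on the sup-norm compact set $\mathcal G$. A measurable minimizer therefore exists. The only inputs besides the data are $s$ and $L$.

## 3. Theoretical Properties

Fix $A\ge2$. Constants $C,c>0$ depend only on $(s,d,L,A)$ and may change from line to line.

**Assumption 1.** $X$ has a density satisfying $A^{-1}\le f_X\le A$ on $\mathcal X$.

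**Assumption 2.** $g\in\mathcal G$.

**Assumption 3.** Condition (2) holds and $E\varepsilon^2\le A$.

The conditional law of $W$ given $X$ is unrestricted. In particular, $W$ need not have a density. The first result takes the place of completeness.

**Proposition 3.1.**

1) Under Assumption 1, all $g_1,g_2\in\mathcal G$ satisfy

$$\|g_1-g_2\|^2\le C\big\{E[(Tg_1-Tg_2)(W)^2]+\rho^2\big\}.$$

2) Let $\nu$ be any law on $[0,1]$, with $S$ and $\rho$ as in (4). There are a pair $(X,W)$ with $X$ uniform and $P(D>y)\le S(y)$ for all $y\geq 0$, and a function $u\in\mathcal G$ with $\|u\|^2\ge c\rho^2$, such that $(u(X),W)$ and $(-u(X),W)$ have the same law.

**Theorem 3.1.** Under Assumptions 1–3, for all $N\ge1$ and $n\ge0$, the estimator (6) satisfies

$$E\|\hat g-g\|^2\le C\big\{N^{-2s/(2s+d)}+\rho^2+\Psi_n(\sigma)\big\}. \tag{7}$$

The first term in (7) is the error-free rate [15]. The second reflects the lack of identification. The third is the cost of learning the error mechanism: once it is useful at all, the validation sample acts like a regression sample of size $n/\sigma^2$.

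For the converse, let $\mathcal M(\nu)$ be the class of models that satisfy Assumptions 1–3 and $P(D>y)\le S(y)$ for all $y\geq 0$.

**Theorem 3.2.** Let $\nu$ be any law on $[0,1]$, and let $\theta\in[0,1]$ satisfy $\nu([\theta,1])\ge1/2$. For all $N\ge1$ and $n\ge0$,

$$\inf_{\tilde g}\sup_{\mathcal M(\nu)}E\|\tilde g-g\|^2\ge c\big\{N^{-2s/(2s+d)}+\rho^2+\Psi_n(\theta)\big\}, \tag{8}$$

where the infimum is over all estimators. The bound holds even if $\varepsilon$ is known to be standard normal and independent of $(X,W)$.

Thus (7) is the minimax rate over $\mathcal M(\nu)$ whenever the root mean square of $\nu$ is at most a fixed multiple of its median. For moment classes no such proviso is needed.

**Corollary 3.1.** Let $2\le p\le\infty$ and $0\le\tau\le1$. Over the models that satisfy Assumptions 1–3 and $(ED^p)^{1/p}\le\tau$ (meaning $D\le\tau$ if $p=\infty$), the minimax risk is of order

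$$N^{-2s/(2s+d)}+\tau^{2\gamma}+\Psi_n(\tau),\qquad 
\gamma=\begin{cases}s,&p\ge2s,\\[2pt] \dfrac{p(2s+d)}{2(p+d)},&2\le p<2s.\end{cases} \tag{9}$$

The estimator (6) attains this order simultaneously for all $p$ and $\tau$.

## 4. Examples

**Light-tailed errors.** Take $p\ge2s$ and $N$ so large that the first term of (9) is negligible. The root minimax risk then has three regimes.

| Validation size | Order of the root minimax risk |
|:--|:--|
| $n\le\tau^{-d/s}$ | $\tau$, as with no validation data |
| $\tau^{-d/s}\le n\le\tau^{-(2s+d-2)}$ | $(\tau^2/n)^{s/(2s+d)}$ |
| $n\ge\tau^{-(2s+d-2)}$ | $\tau^s$ |

Now let $N$ be general. Without validation data, the error-free rate is attainable exactly when $\tau\lesssim N^{-s/(2s+d)}$. For errors of larger order, it is attainable exactly when

$$\tau\lesssim N^{-1/(2s+d)}\quad\text{and}\quad n\gtrsim\tau^2N.$$

So the ratio $n/N$ needs to be only of the order of the squared error size.

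**Predicted covariates.** Suppose $W=\mu(Z)\in\mathcal X$, where $\mu$ is any predictor of $X$ trained on separate data and $E[\varepsilon\mid Z]=0$. Then (2) holds conditionally on the training data, and a test set for $\mu$ is a validation sample. If only the mean squared prediction error $\tau^2$ is controlled, (9) gives $\gamma=(2s+d)/(2+d)$, which exceeds $1$. For $d=1$ and $s=4$, the worst-case effect of the prediction error falls from $\tau$ to $\tau^3$. It falls to $\tau^4$ if the $L_8$ norm of the error is also of order $\tau$.

**Gross errors.** Suppose $W=X$ except on an event of probability at most $\pi$, where $W$ is arbitrary. For $\nu=\pi\delta_1+(1-\pi)\delta_0$ we have $r=\pi^{1/d}$ and $\rho^2=\pi^{1+2s/d}$. By Proposition 3.1, this is the order of the worst-case squared diameter of the identified set.

## 5. Discussion

For a smooth regression function and a well-spread covariate, the size of the measurement error alone gives a sharp guarantee. These are worst-case statements. For a fixed complete mechanism, the estimators of [3]–[5] can be consistent, whereas the bound (7) retains $\rho^2$.

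Completeness by itself, however, does not remove $\rho^2$ from (8). In the construction for Proposition 3.1(2), replace $W$ by $X$ with probability $\pi$. Then $T$ is injective and the errors are no larger. The data laws under $u$ and $-u$ are within $N\pi$ in total variation, and $\pi$ may be arbitrarily small.

Some condition like the lower bound on $f_X$ is necessary. If $d=1$, $X$ is uniform on $[1/2-\tau,1/2+\tau]$ and $W=1/2$, the functions $\pm L(x-1/2)$ cannot be distinguished, and their $L_2(P_X)$ distance is of order $\tau$. Assumption 1 also excludes densities that vanish at the boundary. The design in [2] has such a density, so it motivates our question but is not literally covered.

We have not determined the validation term when the median of $\nu$ is much smaller than $\sigma$, as with gross errors, or under moment bounds with $p<2$. Adaptation to $s$ and the numerical solution of (6) are also left open.

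## Appendix

Differences of elements of $\mathcal G$ lie in $\mathcal U=\mathcal G(s,2L)$. For $u\in\mathcal U$, define

$$t(x)=\max_{y\in\mathcal X}\{|u(y)|^{1/s}-|x-y|\},\qquad b=\|u\|_\infty^{1/s},\qquad J=E(D\wedge b)^{2s}.$$

The function $t$ is 1-Lipschitz, and $|u|^{1/s}\le t\le b\le(2L)^{1/s}$. Constants $C_\eta$ may also depend on $\eta\in(0,1)$.

**Lemma A.1.** For $u\in\mathcal U$, $x,y\in\mathcal X$ and $\eta\in(0,1)$:

1) $|u(x)-u(y)|\le\eta\,t(x)^s+C_\eta(|x-y|\wedge b)^s$;

2) $\int t^{2s}\le C\|u\|^2$ and $b^{2s+d}\le C\|u\|^2$;

3) $J\le\eta\|u\|^2+C_\eta\rho^2$.

**Proof.** Fix $x$ and $a\in(0,1]$. Choose a cube in $\mathcal X$ of side $a$ that contains $x$. On this cube $|u|\le(t(x)+a)^s$, and $u$ is within $Ca^s$ of its Taylor polynomial of degree $\ell$ at $x$. Equivalence of norms on polynomials, after rescaling, gives

$$|\nabla u(x)|\le Ca^{-1}(t(x)+a)^s.$$

Take $a=t(x)/(1+b)$, or let $a\to0$ if $t(x)=0$. This yields $|\nabla u(x)|\le Ct(x)^{s-1}$. Integrating along a segment, we get

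$$|u(x)-u(y)|\le C|x-y|\,(t(x)+|x-y|)^{s-1}. \tag{10}$$

For part 1), if $|x-y|>b$, use $|u(x)-u(y)|\le2b^s$. Otherwise apply (10), separating the cases $|x-y|\le c\eta\,t(x)$ and $|x-y|>c\eta\,t(x)$.

For part 2), suppose $t(x)>0$ and let $y$ attain the maximum defining $t(x)$. Put $a=|u(y)|^{1/s}=t(x)+|x-y|$. The Lipschitz property gives $t(y)\le a$. By (10), $|u|\ge a^s/2$ on $\{z\in\mathcal X:|z-y|\le c_0a\}$, for a constant $c_0\le1$ small enough that also $c_0a\le1$. This set has volume at least $(c_0a)^d$ and lies within distance $2a$ of $x$.

The Hardy–Littlewood maximal function of $u1_{\mathcal X}$ at $x$ is therefore at least $ca^s\ge c\,t(x)^s$. The maximal operator is bounded on $L_2$ [16, Chapter I], which proves the first inequality. If $x$ maximizes $|u|$, we may take $y=x$ and $a=b$. The same set then gives $\|u\|^2\ge cb^{2s+d}$.

For part 3), let $\Lambda\ge1$. If $b\le\Lambda r$, then $D\wedge b\le\Lambda(D\wedge r)$, so $J\le\Lambda^{2s}\rho^2$. If $b>\Lambda r$, then

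$$J\le\rho^2+b^{2s}S(r)\le\rho^2+\Lambda^{-d}b^{2s+d}\le\rho^2+C\Lambda^{-d}\|u\|^2.$$

Choose $\Lambda$ so that $C\Lambda^{-d}\le\eta$. ∎

We next prove an empirical version of Proposition 3.1(1). Let $p_Q=P(W\in Q)$. Cubes with $p_Q=0$ almost surely contain no observations, and we omit them. Let $E_Q$ denote expectation given $W\in Q$, and put

$$S_Q(y)=E_Q1\{D>y\},\qquad \hat S_Q(y)=\mathbb V_Q1\{D>y\},$$

$$\zeta_Q^2=\int_0^1y\,(\hat S_Q(y)-S_Q(y))_+^2\,dy,\qquad \chi_h=\sum_{Q\in\mathcal Q_h}\frac{(\hat p_Q-p_Q)^2}{p_Q}.$$

Since $|\hat p_Q-p_Q|\le p_Q/2+(\hat p_Q-p_Q)^2/(2p_Q)$, any numbers $0\le a_Q\le M$ satisfy

$$\sum\hat p_Qa_Q\le2\sum p_Qa_Q+M\chi_h,\qquad \sum p_Qa_Q\le2\sum\hat p_Qa_Q+M\chi_h. \tag{11}$$

Finally, let $\Delta_Q(u)=\mathbb P_Q[u(W)]+\mathbb V_Q[u(X)-u(W)]$, so that $\Delta(\varphi-g)=R(g)-R(\varphi)$.

**Lemma A.2.** Under Assumption 1, almost surely, for all $h\in\mathcal H$ and $u\in\mathcal U$,

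$$\|u\|^2\le C\{\|\Delta(u)\|_h^2+h^{2s}+\rho^2+\chi_h+\|\zeta\|_h^2\}.$$

**Proof.** Let $z_Q$ be the centre of $Q$. Write $u_Q=u(z_Q)$, $t_Q=t(z_Q)$ and $K=h^{2s}+J+\chi_h$. We use $\omega_Q\le\hat p_Q$ and $\sum\omega_Q\le1$ throughout.

*Step 1.* On $\{W\in Q\}$ we have $|X-z_Q|\le D+h$, so Lemma A.1(1) gives

$$|u(X)|\le|u_Q|+\eta\,t(X)^s+C_\eta(D\wedge b+h)^s.$$

Square and take expectations. Assumption 1 and Lemma A.1(2) give $Eu(X)^2\ge\|u\|^2/A$ and $Et(X)^{2s}\le C\|u\|^2$. Taking $\eta$ small and then using (11), we obtain

$$\|u\|^2\le C\Big(\sum\hat p_Qu_Q^2+K\Big).$$

For $\lambda\in(0,1]$ we have $\hat p_Q\le\omega_Q/\lambda+\lambda h^d$, because $\hat p_Q>\lambda h^d$ implies $\omega_Q\ge\lambda\hat p_Q$. Also,

$$\sum h^du_Q^2\le\int(t+h)^{2s}\le C(\|u\|^2+h^{2s}).$$

Taking $\lambda$ small yields

$$\|u\|^2\le C\Big(\sum\omega_Qu_Q^2+K\Big). \tag{12}$$

*Step 2.* On $\{W\in Q\}$ we have $t_Q\le t(X)+D\wedge b+h$. This follows from the Lipschitz property if $D\le b$, and from $t\le b$ otherwise. Hence (11) and Lemma A.1(2) give

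$$\sum\omega_Qt_Q^{2s}\le C(\|u\|^2+K). \tag{13}$$

*Step 3.* Suppose $N_Q\ge1$; the other cubes have weight zero. Apply Lemma A.1(1) to the pairs $(z_Q,W)$ and $(W,X)$, using $t(W)\le t_Q+h$. This gives

$$|u_Q|\le|\Delta_Q(u)|+C\eta\,t_Q^s+C_\eta\{h^s+\mathbb V_Q(D\wedge b)^s\}.$$

Since $s>1$, the integral $\int_0^1y^{2s-3}dy$ is finite. The Cauchy–Schwarz inequality therefore gives

$$\mathbb V_Q(D\wedge b)^s=\int_0^{b\wedge1}sy^{s-1}\hat S_Q(y)\,dy\le E_Q(D\wedge b)^s+C\zeta_Q.$$

By Jensen's inequality and (11), $\sum\omega_Q\{E_Q(D\wedge b)^s\}^2\le2J+\chi_h$. Together with (13), these bounds show that

$$\sum\omega_Qu_Q^2\le C\|\Delta(u)\|_h^2+C\eta^2\|u\|^2+C_\eta(K+\|\zeta\|_h^2).$$

Insert this in (12) and fix $\eta$ small enough to absorb the term $\eta^2\|u\|^2$. Then apply Lemma A.1(3), with a new small $\eta$, to the term $J$ in $K$. ∎

**Lemma A.3.** Let $\Gamma_h=\|R(g)\|_h^2+\chi_h+\|\zeta\|_h^2$. Under Assumptions 2 and 3, for every $h\in\mathcal H$,

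$$E\max_{h'\in\mathcal H,\ h'\ge h}\Gamma_{h'}\le C\Big\{\frac1{Nh^d}+\frac{\sigma^2}{1\vee nh^d}\Big\}.$$

**Proof.** Put $Z=g(X)-g(W)$, $\xi=Z+\varepsilon$ and $\mu_Q=E_QZ$. Then $|Z|\le dLD$, $E\xi^2\le C$ and, by (2), $E_Q\xi=\mu_Q$. Moreover,

$$R_Q(g)=(\mathbb P_Q\xi-\mu_Q)-(\mathbb V_QZ-\mu_Q).$$

Direct calculation gives $E\chi_h\le1/(Nh^d)$. Condition on the cubes in which the observations fall. If $N_Q\geq1$, the conditional mean square of $\mathbb P_Q\xi-\mu_Q$ is at most $E_Q\xi^2/N_Q$. Since $\omega_Q/N_Q\le\hat p_Q/(Nh^d)$, it follows that

$$E\|\mathbb P\xi-\mu\|_h^2\le C/(Nh^d).$$

If $nh^d<1$, then $\mathbb V_Q=0$ and $\zeta_Q=0$. In this case (11) gives $\|\mu\|_h^2\le C(\sigma^2+\chi_h)$.

Suppose $nh^d\ge1$. Under the same conditioning, the mean of $(\mathbb V_QZ-\mu_Q)^2+\zeta_Q^2$ is at most $CE_QD^2/(n_Q\vee1)$. For $n_Q\ge1$, this follows from the variance of an average and the identity $\int_0^1 yS_Q(y)\,dy=E_QD^2/2$. For $n_Q=0$, it follows from $\mu_Q^2\le CE_QD^2$. The binomial distribution gives

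$$E\frac1{n_Q\vee1}\le\min\Big\{1,\frac2{np_Q}\Big\},\qquad E\omega_Q\le h^{-d}\Big(p_Q^2+\frac{p_Q}N\Big).$$

The two samples are independent, so

$$E\{\|\mathbb VZ-\mu\|_h^2+\|\zeta\|_h^2\}\le Ch^{-d}\sum_Qp_QE_QD^2\Big(\frac1n+\frac1N\Big)=C\sigma^2h^{-d}\Big(\frac1n+\frac1N\Big).$$

We have shown that $\Gamma_h\le C\sigma^21\{nh^d<1\}+\Gamma'_h$, where $\Gamma'_h\ge0$ and

$$E\Gamma'_h\le\frac C{Nh^d}+\frac{C\sigma^2}{nh^d}1\{nh^d\ge1\}.$$

Bound the maximum of the $\Gamma'_{h'}$ by their sum. Both resulting series are geometric, and the lemma follows. ∎

**Proof of Theorem 3.1.** Fix $h\in\mathcal H$, and put $M=\max_{h'\ge h}\Gamma_{h'}$ and $\tilde h=h\vee\hat h$. The criterion in (6), evaluated at $(g,h)$, is at most $h^{2s}+M$. Hence

$$\tilde h^{2s}\le h^{2s}+M,\qquad \|R(\hat g)\|_{\tilde h}^2\le h^{2s}+M,\qquad \Gamma_{\tilde h}\le M.$$

Lemma A.2, applied at scale $\tilde h$ to $u=\hat g-g$, gives $\|\hat g-g\|^2\le C(h^{2s}+\rho^2+M)$.

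Now let $h$ be the smallest dyadic number that is at least $N^{-1/(2s+d)}\vee\Psi_n(\sigma)^{1/(2s)}$. Then $h\in\mathcal H$ and $1/(Nh^d)\le h^{2s}$. Also $\sigma^2\le h^{2s}$ or $\sigma^2\le nh^{2s+d}$. Lemma A.3 thus gives $EM\le Ch^{2s}$, and (7) follows. ∎

The lower bounds use the following bumps. Fix a nonzero $\psi\in C^\infty(\mathbb R^d)$ that is supported in $(-1/2,1/2)^d$ and odd in its first coordinate. For a dyadic cube $Q$ of side $h_Q$, put

$$\psi_Q(x)=h_Q^s\,\psi((x-z_Q)/h_Q),\qquad\text{so that}\qquad\|\psi_Q\|^2=h_Q^{2s+d}\|\psi\|^2.$$

For any countable family of disjoint dyadic cubes and any signs, $\sum\pm\psi_Q\in\mathcal G(s,C)$. Indeed, the sum converges in $C^\ell$, each bump obeys the Hölder bound, and at most two bumps contribute at any pair of points. Below, $\kappa>0$ is a sufficiently small constant.

**Proof of Proposition 3.1.** For part 1), let $u=g_1-g_2$. Conditional expectation is the best mean square predictor, so

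$$\|u\|^2/A\le Eu(X)^2\le E(Tu)(W)^2+E\{u(X)-u(W)\}^2.$$

By Lemma A.1(1) and (2), the last term is at most $C\eta^2\|u\|^2+C_\eta J$. Take $\eta$ small and apply Lemma A.1(3).

For part 2), put $m_h=\lfloor S(h)/h^d\rfloor$ for $h=1,1/2,1/4,\dots$ Then $m_1=0$ and $2^dm_{2h}\le m_h\le h^{-d}$. We can therefore choose sets $\emptyset=F_1\subset F_{1/2}\subset\cdots$, where $F_h$ is a union of $m_h$ cubes of $\mathcal Q_h$. Let $\mathcal C$ consist, for all $h\le1/2$, of the cubes of $\mathcal Q_h$ that lie in $F_h\setminus F_{2h}$.

Let $X$ be uniform. Set $W=z_Q$ if $X\in Q\in\mathcal C$, and $W=X$ otherwise. For $0<y<1$, let $h$ be the smallest dyadic number exceeding $y$. Then

$$P(D>y)\le\operatorname{vol}(F_h)\le S(h)\le S(y).$$

The case $y=0$ follows by taking limits.

Put $u=\kappa\sum_{Q\in\mathcal C}\psi_Q\in\mathcal G$. Reflect each $Q\in\mathcal C$ about its centre in the first coordinate. This preserves the law of $X$, leaves $W$ unchanged and reverses the sign of $u(X)$, which proves the equality in law.

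For $h<r$ we have $S(h)>h^d$, and so $\operatorname{vol}(F_h)\ge S(h)/2$. With sums running over dyadic $h$,

$$\|u\|^2=\kappa^2\|\psi\|^2(1-2^{-2s})\sum_hh^{2s}\operatorname{vol}(F_h)\ge c\sum_{h<r}h^{2s}S(h)\ge c\int_0^r2sy^{2s-1}S(y)\,dy=c\rho^2.\quad∎$$

**Proof of Theorem 3.2.** Throughout, $\varepsilon$ is standard normal and independent of $(X,W)$. It suffices to bound the risk below by each of the three terms separately.

We use Assouad's lemma [17, Theorem 2.12] in the following form. Suppose that $g_a=g_*+\beta\sum_Qa_Q\psi_Q$, with $a$ ranging over the sign vectors on $M$ cubes of $\mathcal Q_h$. Suppose also that the data laws for sign vectors differing in one coordinate are within $1/2$ in total variation. Then the minimax risk is at least $M\beta^2h^{2s+d}\|\psi\|^2/4$.

*The primary term.* Take $W=X$ uniform and $g_a=\kappa\sum_{Q\in\mathcal Q_h}a_Q\psi_Q$, where $h$ is dyadic with $h\le N^{-1/(2s+d)}<2h$. The validation law does not depend on $a$. Neighbouring primary laws have Kullback–Leibler divergence $2N\kappa^2h^{2s+d}\|\psi\|^2\le C\kappa^2$. Pinsker's inequality and Assouad's lemma give the bound $cN^{-2s/(2s+d)}$.

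*The identification term.* In Proposition 3.1(2), the functions $u$ and $-u$ generate the same data law. The risk is therefore at least $\|u\|^2\ge c\rho^2$.

*The validation term.* We may assume $\theta>0$. Put $h_0=\Psi_n(\theta)^{1/(2s)}\le 1$, so that

$$h_0^s\le\theta,\qquad nh_0^{2s+d}\le\theta^2.$$

For $y<\theta/2$ we have $S(y)\ge1/2>y^d$. Hence $r\ge\theta/2$ and $\rho^2\ge c\theta^{2s}$. If $h_0\le\theta$, then $\Psi_n(\theta)\le C\rho^2$, and the previous bound suffices.

Suppose that $h_0>\theta$, and take a dyadic $h\in(h_0/8,h_0/4]$. The slab $B=\{x\in\mathcal X:1/4\le x_1\le3/4\}$ is, up to a null set, a union of $h^{-d}/2$ cubes of $\mathcal Q_h$. For signs $a$ on these cubes, let

$$v_a=\kappa\sum_Qa_Q\psi_Q,\qquad \Theta_a(x)=x+v_a(x)e_1,\qquad g_a(x)=\tfrac L2\{x_1+v_a(x)\},$$

where $e_1$ is the first unit vector. For small $\kappa$ we have $g_a\in\mathcal G$, $|v_a|\le\theta/4$ and $|\partial_1v_a|\le1/2$. In particular, $\Theta_a$ is a diffeomorphism of $\mathcal X$ that maps each cube of $\mathcal Q_h$ onto itself.

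Let $X_0$ be uniform on $\mathcal X$. Let $U$ be independent of $X_0$, with density $k(v)=\frac{15}{16}(1-v^2)_+^2$. Define

$$X=\Theta_a^{-1}(X_0),\qquad W=X_0+\tfrac\theta4\,U\,1\{X_0\in B\}\,e_1.$$

Then $W\in\mathcal X$ and $f_X=1+\partial_1v_a\in[1/2,3/2]$. Also $D\le\theta/2$ on $\{X_0\in B\}$, an event of probability $1/2$, and $D=0$ elsewhere. So this model belongs to $\mathcal M(\nu)$. Since $g_a(X)=\frac L2X_{0,1}$, the law of the primary sample does not depend on $a$.

The law of a validation pair does not depend on $a$ off $B$. On $B$, the last $d-1$ coordinates of $W$ and $X$ agree, and $(X,W_1)$ has density

$$\{1+\partial_1v_a(x)\}\,\frac4\theta\,k\Big(\frac{4\{w-x_1-v_a(x)\}}\theta\Big).$$

The function $\sqrt k$ is Lipschitz with compact support. Hence $\int\{\sqrt{k(v)}-\sqrt{k(v-\delta)}\}^2dv\le C\delta^2$ for all $\delta$. If two sign vectors differ in one coordinate, the squared Hellinger distance between the laws of one validation pair is therefore at most

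$$C\kappa^2h^d\Big(h^{2s-2}+\frac{h^{2s}}{\theta^2}\Big)\le\frac{C\kappa^2h^{2s+d}}{\theta^2},$$

where we used $h>\theta/8$. For $n$ pairs it is at most $C\kappa^2$, so the total variation distance is at most $1/2$ for small $\kappa$. Assouad's lemma gives the bound $ch^{2s}\ge c\Psi_n(\theta)$. ∎

**Proof of Corollary 3.1.** For the upper bound, note that $\sigma\le\tau$. If $p\ge2s$, then $\rho^2\le ED^{2s}\le\tau^{2s}$. If $p<2s$, Markov's inequality gives $y^d<S(y)\le(\tau/y)^p$ for $0<y<r$. Thus $r\le\tau^{p/(p+d)}$, and

$$\rho^2\le r^{2s-p}ED^p\le\tau^{p(2s+d)/(p+d)}.$$

Now apply Theorem 3.1.

For the lower bound, apply Theorem 3.2 with $\nu=\delta_\tau$ and $\theta=\tau$, for which $\rho^2=\tau^{2s}$. If $p<2s$, apply it also with $\nu=a^d\delta_a+(1-a^d)\delta_0$, where $a=\tau^{p/(p+d)}$. This law has $p$th moment $\tau^p$, and it has $r=a$ and $\rho^2=a^{2s+d}=\tau^{2\gamma}$. In both cases $\mathcal M(\nu)$ is contained in the moment class, which proves (9). ∎
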